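\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}

\newenvironment{prof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Harmonic Periodic Scheduling and Ruled Packing\\ by Cutting and Stacking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

On a time-triggered bus, time is divided into frames of equal length. Each message is sent inside a frame and is repeated at exactly equal intervals. The periods are often harmonic, meaning that each divides the next. Hanen and Hanz\'alek~\cite{HH} showed that such schedules on one machine correspond to \emph{ruled} rectangle packings, in which the ordinate of every rectangle is a multiple of its height.

This paper gives a short geometric proof of their theorem. It has the same hypotheses (harmonic periods, and no job running across the end of a frame) and yields the same correspondence. The Gantt chart is cut into pieces and the pieces are stacked, once for each period. This turns every job into its rectangle, and a rearrangement of pieces can neither create nor remove an overlap.

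\section{State of the art}

Korst, Aarts and Lenstra~\cite{KAL} proved that non-preemptive strictly periodic scheduling is strongly NP-complete on one machine, and polynomial when periods and processing times form one divisibility chain. For harmonic periods, Eisenbrand et al.~\cite{E} represented schedules by trees of bins. Lukasiewycz et al.~\cite{L} gave the transformation to 2D packing when the periods are powers of two.

The general equivalence is \cite[Lemmas 4 and 5]{HH}. Its proof sets up a collision criterion for each problem and identities for a mixed radix digit reversal, called the flip. It then treats the two directions by separate digit computations. Grus, Hanen and Hanz\'alek~\cite{G24} published the equivalence under the name height-divisible packing, and \cite{G25,H26} use it without reproving it. (I know \cite{G24} through its abstract and these two later papers, so the proof I compare with in detail is that of \cite{HH}.)

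The closest idea to the present one is in \cite[Section 2.3.2]{G25}, where an example explains the packing as a rearranged Gantt chart. There the frames are stacked in chronological order and then permuted by reversing the digits of their numbers. Here the stacking is done one period at a time, longest first, which leaves no permutation to apply or analyse. The proof needs no collision criterion and no digits, and it gives both directions at once. Digits appear only afterwards, to identify the correspondence with that of \cite{HH}.

Cutting and stacking is itself a classical tool of ergodic theory, where it constructs the von Neumann--Kakutani odometer; see Friedman~\cite{F} for an introduction. Its link with digit reversal, through the van der Corput sequence, is also classical. The contribution of this paper is its use to prove the scheduling theorem.

\section{2D packing and harmonic periods on one machine}

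\subsection{Problem definition}

Fix a frame length $w>0$ and positive integers $b_1,\ldots,b_r$. For $0\le k\le r$ put
\[
B_k=b_1\cdots b_k,\qquad T_k=B_kw,\qquad H_k=B_r/B_k ,
\]
so that $B_0=H_r=1$ and $T_0=w$. Write $H=H_0$. Each of the jobs $J_1,\ldots,J_n$ has a processing time $p_i$ with $0<p_i\le w$ and a period $T_{n_i}$ with $1\le n_i\le r$. Put $h_i=H_{n_i}$.

A \emph{schedule} chooses for each job a starting time $s_i\in[0,T_{n_i})$. Job $J_i$ then runs during $[s_i,s_i+p_i)$ and again every $T_{n_i}$ time units. Two jobs \emph{collide} if they run at a common time, and the schedule is \emph{feasible} if no two jobs collide.

We call a schedule \emph{framed} if every starting time has the form
\begin{equation}
s_i=u_i+v_iw,\qquad 0\le u_i\le w-p_i,\qquad v_i\in\{0,\ldots,B_{n_i}-1\}.
\label{eq:framed}
\end{equation}
This is the standing assumption of \cite{HH}; see also Section~\ref{sec:variants}. It implies $s_i+p_i\le T_{n_i}$. Hence a framed schedule repeats every $T_r$ time units, and within $[0,T_r)$ job $J_i$ runs exactly on the set
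\[
A_i=\{\,t\in[0,T_r)\ :\ s_i\le (t\bmod T_{n_i})<s_i+p_i\,\}.
\]

\subsection{The cut-and-stack transformation}

For $0\le k\le r$ let $Q_k=[0,T_k)\times[0,H_k)$. We regard $Q_r=[0,T_r)\times[0,1)$ as the Gantt chart, on which $J_i$ covers the region $G_i=A_i\times[0,1)$.

For $k\ge1$, cut $Q_k$ vertically into $b_k$ pieces of width $T_{k-1}$, and stack each piece on the one to its left. The result is $Q_{k-1}$. This defines a bijection $f_k:Q_k\to Q_{k-1}$, namely
\begin{equation}
f_k(x+dT_{k-1},\,y)=(x,\,y+dH_k)
\label{eq:cut}
\end{equation}
for $0\le x<T_{k-1}$, $0\le y<H_k$ and $d\in\{0,\ldots,b_k-1\}$. Applying $f_r,\ldots,f_1$ in this order gives a bijection $F:Q_r\to Q_0$, which does not depend on the schedule.

For example, let $(b_1,b_2)=(2,3)$ and number the six frames in time order. A job of period $2w$ with $v_i=1$ runs in the frames shown in bold:
\[
\begin{array}{|c|c|c|c|c|c|}\hline
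0&\mathbf{1}&2&\mathbf{3}&4&\mathbf{5}\\\hline
\end{array}
\quad\xrightarrow{\ f_2\ }\quad
\begin{array}{|c|c|}\hline
4&\mathbf{5}\\\hline 2&\mathbf{3}\\\hline 0&\mathbf{1}\\\hline
\end{array}
\quad\xrightarrow{\ f_1\ }\quad
\begin{array}{|c|}\hline
\mathbf{5}\\\hline \mathbf{3}\\\hline \mathbf{1}\\\hline 4\\\hline 2\\\hline 0\\\hline
\end{array}
\]

\begin{lemma}
There are permutations $\pi_k$ of $\{0,\ldots,B_k-1\}$, for $1\le k\le r$, such that for every framed schedule and every job $J_i$,
\[
F(G_i)=[u_i,u_i+p_i)\times[y_i,y_i+h_i),\qquad\text{where } y_i=h_i\,\pi_{n_i}(v_i).
\]
\label{lemma:image}
\end{lemma}

\begin{prof}
Fix $k$, and split the process at $Q_k$.

The steps from $Q_r$ to $Q_k$ form a bijection that changes abscissas only by multiples of $T_k$. If $J_i$ has period $T_k$, membership in $G_i$ depends only on the abscissa modulo $T_k$. So these steps take $G_i$ onto the rectangle
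\begin{equation}
[s_i,s_i+p_i)\times[0,H_k).
\label{eq:middle}
\end{equation}

The steps from $Q_k$ to $Q_0$ cut only at multiples of $w$, and change abscissas only by multiples of $w$. So each of the $B_k$ columns $[vw,(v+1)w)\times[0,H_k)$ of $Q_k$ is translated in one piece. The translated columns tile $Q_0$, and each has the full width $w$ of $Q_0$. Their bottoms are therefore at $0,H_k,\ldots,(B_k-1)H_k$ in some order. Define $\pi_k$ so that column $v$ lands with its bottom at $H_k\pi_k(v)$. By (\ref{eq:framed}), the rectangle (\ref{eq:middle}) lies inside column $v_i$, at distance $u_i$ from its left side, so it lands where stated.
\end{prof}

\subsection{Ruled packing definition}

Job $J_i$ is represented by a rectangle of width $p_i$ and height $h_i$. A \emph{ruled placement} gives each of these a position
\[
R_i=[x_i,x_i+p_i)\times[y_i,y_i+h_i)
\]
inside the bin $Q_0=[0,w)\times[0,H)$, with $y_i$ a multiple of $h_i$. Since $H=B_{n_i}h_i$, this means
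\begin{equation}
0\le x_i\le w-p_i,\qquad y_i/h_i\in\{0,\ldots,B_{n_i}-1\}.
\label{eq:ruled}
\end{equation}
A \emph{ruled packing} is a ruled placement whose rectangles are pairwise disjoint.

\subsection{Equivalence of the two problems}

\begin{theorem}[Hanen and Hanz\'alek]
For harmonic periods as above, the rule
\begin{equation}
x_i=u_i,\qquad y_i=h_i\,\pi_{n_i}(v_i)
\label{eq:map}
\end{equation}
is a bijection from framed schedules to ruled placements, under which two jobs collide if and only if their rectangles intersect. In particular, it is a bijection from feasible framed schedules to ruled packings.
\label{thm:main}
\end{theorem}

\begin{prof}
Since each $\pi_k$ is a permutation, (\ref{eq:map}) matches the choices in (\ref{eq:framed}) one-to-one with those in (\ref{eq:ruled}). Jobs $J_i$ and $J_j$ collide exactly when $G_i\cap G_j$ is nonempty. As $F$ is a bijection, Lemma~\ref{lemma:image} gives $F(G_i\cap G_j)=R_i\cap R_j$.
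\end{prof}

\subsection{Explicit coordinates}

The equivalence is now proved. To compute the correspondence, write the number $v<B_k$ of a column of $Q_k$ in mixed radix, as $v=\sum_{l=1}^{k}d_lB_{l-1}$ with integers $0\le d_l<b_l$. The lower left corner of this column is $(\sum_{l=1}^k d_lT_{l-1},\,0)$. For $l=k,\ldots,1$ in turn, step (\ref{eq:cut}) removes the term $d_lT_{l-1}$ from the abscissa and adds $d_lH_l$ to the ordinate. So (\ref{eq:map}) and its inverse read
\[
s_i=u_i+\sum_{l=1}^{n_i}d_lT_{l-1}
\quad\longleftrightarrow\quad
(x_i,y_i)=\Bigl(u_i,\ \sum_{l=1}^{n_i}d_lH_l\Bigr).
\]
In other words, $\pi_k(v)=d_k+d_{k-1}b_k+\cdots+d_1b_2\cdots b_k$ is obtained by reversing the digits of $v$ together with their radices, and a second reversal restores $v$. These two reversals are the flips in \cite[equations (21) and (22)]{HH}. Theorem~\ref{thm:main} thus gives Lemmas 4 and 5 of that paper for the maps defined there.

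\subsection{Unframed schedules, parallel machines and time windows}
\label{sec:variants}

If $w=T_1$ and some job, say $J_1$, has period $T_1$, then every feasible schedule becomes framed after a shift of the time origin. This observation is from \cite{G24}; see \cite[Section 3.1]{H26}. Extend the schedule periodically to negative times. It remains feasible, since a collision would recur after every multiple of $T_r$. Now move the origin to $s_1$. Job $J_1$ then starts at every multiple of $w$, so no occurrence of a job has such a multiple in its interior.

The correspondence (\ref{eq:map}) acts job by job and preserves collisions pair by pair. If each job must stay on one of $m$ identical machines, feasible framed schedules therefore correspond to ruled packings into $m$ bins. Likewise, a release date or a deadline for $J_i$ restricts the allowed positions of $R_i$ alone.

\section{Conclusion}

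The equivalence between framed harmonic schedules and ruled packings follows from one dissection of the Gantt chart. Until the width of the chart reaches the period of a job, the cuts gather the occurrences of that job into a rectangle. The remaining cuts only translate this rectangle, to an ordinate that is a multiple of its height.

\end{document}
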